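\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{condition}[proposition]{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{Regularity of the potential and the rate of variance reduction for irreversible Langevin samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rey-Bellet and Spiliopoulos showed that the asymptotic variance of a Langevin sampler with a strong drift conserving the potential $U$ tends to that of a diffusion on a graph. In dimension $d\ge3$ their theorem requires an auxiliary noise or unique ergodicity. We ask how fast the graph value can be approached with the standard drift $\epsilon^{-1}S\nabla U$, where $S$ is a constant antisymmetric matrix, and without auxiliary noise. Let $d\geq3$ and let $U$ be any Morse potential on the torus, or a suitably confining one on $\R^d$. We prove that the excess variance, maximized over observables of unit $L^2$ norm, is at least of order $\epsilon^{2/k}$ if $U$ is $C^k$. It decays more slowly than every power of $\epsilon$ if $U$ is smooth, and it is at least a negative power of $\log(1/\epsilon)$ if $U$ is analytic or Gevrey. Conversely, for even $d\geq4$ and invertible $S$, we construct uniformly convex potentials that reach the graph value. Smooth examples do so at any prescribed rate slower than all powers, so the smooth lower bound is optimal. Along a sequence of values of $\epsilon$, the $C^k$ and Gevrey examples match the exponents of the lower bounds to leading order in the regularity index.
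\end{abstract}

\maketitle

\section{Introduction}

Suppose that we wish to compute the mean of an observable $f$ under a Gibbs measure
\[
\pi(dx)=Z^{-1}e^{-U(x)/\beta}dx
\]
on a $d$-dimensional space. One may average $f$ along a long trajectory of a diffusion that preserves $\pi$. A common choice is
\begin{equation}\label{Eq:SDE}
dX^\epsilon_t=\Big[-\nabla U(X^\epsilon_t)+\frac1\epsilon S\nabla U(X^\epsilon_t)\Big]dt+\sqrt{2\beta}\,dW_t ,
\end{equation}
where $S$ is a constant antisymmetric matrix. The quality of the estimator is measured by the asymptotic variance
\[
\sigma_f^2(\epsilon)=\lim_{t\to\infty}t\,\mathrm{Var}_\pi\Big(\frac1t\int_0^tf(X^\epsilon_s)\,ds\Big).
\]

The irreversible term can only improve the spectral gap \cite{HHS}, the large deviations rate function and the asymptotic variance \cite{RS1}. See \cite{ZMSZ} for recent work on the choice of $S$. In \cite{RS2}, Rey-Bellet and Spiliopoulos identified the limit of the variance as $\epsilon\downarrow0$. It is the variance $\sigma^2_{f,\Gamma}$ of an estimation problem on the graph $\Gamma$ of connected components of the level sets of $U$. When $d\ge3$, they either add a fast noise along the level sets or assume that the fast flow is uniquely ergodic on each component. For a smooth Morse potential, the flow of $S\nabla U$ never has the latter property. Indeed, near a minimum it has a linear first integral if $S$ is singular, and periodic orbits if $S$ is invertible \cite{We}.

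For the sampler \eqref{Eq:SDE} itself, the limit of the variance is determined by the first integrals of the flow that belong to $H^1$, see \cite{HNW,DLP}. The analogous criterion for relaxation is in \cite{CKRZ}. These results give no rate for a general potential. Neither does Katok's construction \cite{Ka} of Hamiltonians which are close to a harmonic oscillator and ergodic on energy surfaces. In the plane, bounds on dissipation rates near elliptic points of Hamiltonian flows were obtained in \cite{BCM}. We know of no earlier bound on the rate at which $\sigma_f^2(\epsilon)$ can approach $\sigma^2_{f,\Gamma}$ for general potentials in dimension $d\ge3$.

The purpose of this paper is to determine how fast this approach can be. We find that the best possible rate is governed by the regularity of $U$, and that more regularity forces a slower rate. For example, let $U$ be an analytic Morse potential in dimension $d\ge3$. To come within a small $\delta$ of the graph value for all normalized observables, one needs a drift of strength at least $\exp(c\,\delta^{-1/(2d+4)})$. For smooth potentials and invertible $S$, the attainable rates are exactly those that are slower than every power of $\epsilon$.

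The lower bounds come from an almost conserved quantity near a minimum of $U$. We produce it with classical tools: the Birkhoff--Gustavson normal form \cite{Gu,Mo}, Neishtadt's averaging \cite{Ne}, and Lochak's approximation by periodic flows \cite{Lo,Po}. The quantity has to be quantitatively independent of $U$, and we achieve this with no nonresonance or twist assumption. The examples use the conjugation method of Anosov and Katok \cite{AK,Ka}, with polynomial control of the conjugacies as in \cite{FS}. The idea that invariant functions need only be made rough, and need not be destroyed, appears in \cite{CKRZ}. The new ingredient here is an explicit symplectic shear that yields a Poincar\'e inequality at the scale of its own oscillations. This is what makes the upper and lower exponents agree to leading order.

Section \ref{S:Main} contains the precise statements. In Section \ref{S:Var} we reduce them to a functional inequality. The lower bounds are proved in Section \ref{S:Lower} and the examples are constructed in Section \ref{S:Upper}.

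\section{Statement of the problem and main results}\label{S:Main}

We work under the following assumption.

\begin{condition}\label{C:Main}
The state space $E$ is a flat torus $\mathbb T^d$ or $\R^d$, with $d\ge3$. The potential $U$ is $C^2$ and its critical points are nondegenerate. If $E=\R^d$, the Hessian of $U$ is bounded, and it is uniformly positive definite outside a compact set.
\end{condition}

Then $\pi$ satisfies a Poincar\'e inequality. We write $\|\cdot\|$ for the norm of $L^2(\pi)$ and set
\[
\cE(u,v)=\beta\int\nabla u\cdot\nabla v\,d\pi,\qquad \cE(u)=\cE(u,u),\qquad \cL_0=\beta\Delta-\nabla U\cdot\nabla .
\]
Observables are always taken in $L^2(\pi)$ with mean zero. Let $\widehat f$ be the conditional expectation of $f$, under $\pi$, given the connected component of the level set of $U$. The diffusion on $\Gamma$ that appears in \cite{RS2} has as its Dirichlet form the restriction of $\cE$ to the functions with $u=\widehat u$; compare \cite{BR}. The asymptotic variance of $\widehat f$ for this diffusion is
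\begin{equation}\label{Eq:Graph}
\sigma^2_{f,\Gamma}=2\sup\Big\{2\int fu\,d\pi-\cE(u):\ u\in H^1(\pi),\ u=\widehat u\Big\},
\end{equation}
and we take \eqref{Eq:Graph} as the definition. In particular $\sigma^2_{f,\Gamma}=0$ when $\widehat f=0$. We study the excess variance
\[
\cR(\epsilon)=\sup_{\|f\|\le1}\big(\sigma_f^2(\epsilon)-\sigma^2_{f,\Gamma}\big).
\]
By Lemma \ref{L:Var} below, each difference on the right is nonnegative and decreases as $\epsilon\downarrow0$.

For noninteger $k$, the symbol $C^k$ denotes the H\"older class. A function is Gevrey of order $s\ge1$ on a set if $|D^lU|\le K^l\,l!^s$ there, for some $K$ and all $l\geq 2$. The case $s=1$ is the analytic one.

\begin{theorem}\label{T:Lower}
Assume Condition \ref{C:Main}. Let $S$ be any antisymmetric matrix, let $\beta>0$, and let $x_0$ be a local minimum of $U$. The following hold, with constants $c>0$ independent of $\epsilon$.
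\begin{enumerate}
\item If $U$ is $C^k$ near $x_0$ for a real number $k\ge2$, then $\cR(\epsilon)\ge c\,\epsilon^{2/k}$ for all small $\epsilon$.
\item If $U$ is $C^\infty$ near $x_0$, there is an observable $f\in C_c^\infty(E)$ such that $\sigma^2_{f,\Gamma}=0$ and
\[
\lim_{\epsilon\downarrow0}\epsilon^{-\eta}\sigma_f^2(\epsilon)=\infty\qquad\text{for every }\eta>0 .
\]
\item If $U$ is Gevrey of order $s\ge1$ near $x_0$, then for all small $\epsilon$
\[
\cR(\epsilon)\ge c\,\big(\log(1/\epsilon)\big)^{-\max\{2d+4,\;2s+2\}} .
\]
\end{enumerate}
If $S$ is singular, in particular if $d$ is odd, then $\inf_{\epsilon>0}\cR(\epsilon)>0$.
\end{theorem}

We call $U$ uniformly convex if its Hessian lies between two positive multiples of the identity. Such a potential on $\R^d$ satisfies Condition \ref{C:Main}.

\begin{theorem}\label{T:Upper}
Let $d\ge4$ be even and let $S$ be invertible. In each of the following cases there is a uniformly convex potential $U$ on $\R^d$, independent of $\beta$, with the stated properties for every $\beta>0$.
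\begin{enumerate}
\item Given $k\ge2$: $U$ is $C^k$, and $\cR(\epsilon)\le\epsilon^{2/(k+10d)}$ along a sequence $\epsilon\downarrow0$.
\item Given a positive function $\rho$ with $\lim_{\epsilon\downarrow0}\epsilon^{-\eta}\rho(\epsilon)=\infty$ for every $\eta>0$: $U$ is $C^\infty$, and $\cR(\epsilon)\le\rho(\epsilon)$ for all small $\epsilon$.
\item Given $s>1$ and $0<a<2s-2$: $U$ is Gevrey of order $s$, and $\cR(\epsilon)\le(\log(1/\epsilon))^{-a}$ along a sequence $\epsilon\downarrow0$.
\end{enumerate}
In all three cases $\lim_{\epsilon\downarrow0}\cR(\epsilon)=0$.
\end{theorem}

Thus the conclusion of \cite[Theorem 2.3]{RS2} can hold for the sampler \eqref{Eq:SDE} in every even dimension, uniformly in the observable. Parts (2) of the two theorems together characterize the rates attainable by smooth potentials. By parts (1), the best exponent that a $C^k$ potential can attain along a sequence lies between $2/(k+10d)$ and $2/k$. By parts (3), the corresponding logarithmic exponent lies between $2s-2$ and $2s+2$ when $s\ge d+1$.

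\begin{remark}
We do not determine the exact exponent for a fixed $k$ or $s$, and the upper bounds in parts (1) and (3) are claimed only along a sequence. We also do not know whether any analytic potential satisfying Condition \ref{C:Main} has $\cR(\epsilon)\to0$. Theorem \ref{T:Lower} says that if one does, the convergence is at best polylogarithmic.
\end{remark}

\section{The variational problem}\label{S:Var}

The letters $c$ and $C$ denote positive constants that may change from line to line. Write $\{u,H\}=S\nabla H\cdot\nabla u$ for the derivative of $u$ along the flow generated by $H$. Define
\[
\|g\|_{-1}=\sup_{\cE(v)\le1}\int gv\,d\pi,\qquad
\cE_\epsilon(u)=\cE(u)+\epsilon^{-2}\|\{u,U\}\|_{-1}^2,\qquad
V(\epsilon)=\sup_u\frac{\|u-\widehat u\|^2}{\cE_\epsilon(u)} .
\]
Suprema are over $H^1(\pi)$, with the constants excluded in quotients. The following formula is well known in its operator form \cite{HNW,DLP}. We recall the argument.

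\begin{lemma}\label{L:Var}
We have
\begin{equation}\label{Eq:Var}
\sigma_f^2(\epsilon)=2\sup_u\Big\{2\int fu\,d\pi-\cE_\epsilon(u)\Big\}=2\sup_u\frac{(\int fu\,d\pi)^2}{\cE_\epsilon(u)} .
\end{equation}
Consequently $\sigma_f^2(\epsilon)$ is nondecreasing in $\epsilon$, $\sigma_f^2(\epsilon)\ge\sigma^2_{f,\Gamma}$, and $\cR(\epsilon)\ge2V(\epsilon)$.
\end{lemma}

\begin{proof}
Give the mean zero functions in $H^1(\pi)$ the inner product $\cE$. Integration by parts shows that $\int\{u,U\}v\,d\pi=\beta\int\nabla u\cdot S\nabla v\,d\pi$. This expression therefore equals $\cE(Ku,v)$ for a bounded skew-adjoint operator $K$, and $\cE(Ku)=\|\{u,U\}\|_{-1}^2$. Let $g$ represent the functional $v\mapsto\int fv\,d\pi$. The solution of the Poisson equation for \eqref{Eq:SDE} is $(1-K/\epsilon)^{-1}g$. Taking the symmetric part of the inverse, we get
\[
\sigma_f^2(\epsilon)=2\cE\big(g,(1-K/\epsilon)^{-1}g\big)=2\cE\big(g,(1+K^*K/\epsilon^2)^{-1}g\big),
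\]
which is \eqref{Eq:Var}. If $u=\widehat u$ then $\{u,U\}=0$, so $\sigma_f^2(\epsilon)\ge\sigma^2_{f,\Gamma}$. For the last claim take $f=(u-\widehat u)/\|u-\widehat u\|$.
\end{proof}

For convex potentials the last inequality can be reversed.

\begin{lemma}\label{L:Reverse}
If $U\in C^2(\R^d)$ is uniformly convex, then $\cR(\epsilon)\le CV(\epsilon)$ with $C$ independent of $\epsilon$.
\end{lemma}

\begin{proof}
Assume that $\min U=U(0)=0$. With $\ell$ the surface measure, put
\[
T(z)=\oint_{U=z}\frac{d\ell}{|\nabla U|},\qquad M(z)=\oint_{U=z}|\nabla U|\,d\ell=\int_{U<z}\Delta U\,dx .
\]
Uniform convexity gives $|\nabla U|^2\asymp U$, $T\asymp z^{d/2-1}$, $M\asymp z^{d/2}$ and $0\le M'\le CT$. Let $v=g(U)$ be a maximizer in \eqref{Eq:Graph}. The Poincar\'e inequality gives $\cE(v)\le C\|f\|^2$, and the Euler--Lagrange equation reads
\begin{equation}\label{Eq:EL}
\beta M(z)e^{-z/\beta}g'(z)=-\int_0^z\widehat f(y)T(y)e^{-y/\beta}dy .
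\end{equation}
We have $\|g'(U)\|\le C\|f\|$. On $\{U\ge1\}$ this follows from the bound on $\cE(v)$. On $\{U\le1\}$ it follows from \eqref{Eq:EL} and Hardy's inequality in the variable $z^{d/2}$.

Differentiating \eqref{Eq:EL} gives $M(\beta g''-g')=-T\widehat f-\beta M'g'$. Hence, away from the origin,
\[
|\cL_0v|=\big||\nabla U|^2(\beta g''-g')+\beta g'\Delta U\big|\le C\big(|\widehat f|+|g'(U)|\big).
\]
A point has zero capacity, so $\cE(v,u)=-\int u\,\cL_0v\,d\pi$ for all $u\in H^1(\pi)$. Set $h=f+\cL_0v$. Then $\|h\|\le C\|f\|$, and $\widehat h=0$ by the Euler--Lagrange equation. Replace $u$ by $v+u$ in the first supremum of \eqref{Eq:Var}. Since $\{v,U\}=0$, we obtain
\[
\sigma_f^2(\epsilon)-\sigma^2_{f,\Gamma}=\sigma_h^2(\epsilon)\le2\|h\|^2V(\epsilon).\qedhere
\]
\end{proof}

We will also need to compare the level sets of two nearby functions. Fix $b\ge0$. For $W:\R^d\to\R$, let $\|\cdot\|_W$ be the norm of $L^2(e^{-bW}dx)$, and put
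\[
\osc_W(u)=\inf_h\|u-h(W)\|_W ,
\]
where the infimum is over measurable functions of one variable. Let $B_R$ be the ball of radius $R$ about the origin.

\begin{lemma}\label{L:Compare}
Let $W_0,W_1\in C^1(\R^d)$ vanish at $0$ and satisfy
\[
K^{-1}|x|^2\le x\cdot\nabla W_i(x)\le K|x|^2,\qquad |W_0(x)-W_1(x)|\le\eta|x|^2 .
\]
Let $u\in H^1$ be supported in $B_R$, with $R\ge1$. If $\eta R^2\le c(K)$, then
\[
\osc_{W_1}(u)\le C\osc_{W_0}(u)+C\eta R\,\|\nabla u\|_{W_1},\qquad C=C(K,b,d).
\]
\end{lemma}

\begin{proof}
For a unit vector $e$, define $\tau(re)=r'e$ by $W_0(r'e)=W_1(re)$. Then $r'\asymp r$, $dr'/dr\asymp1$ and $|r'-r|\le C\eta r$. Integrating in polar coordinates gives, for every $h$,
\[
\|u\circ\tau-h(W_1)\|_{W_1}\le C\|u-h(W_0)\|_{W_0}.
\]
Moreover,
\[
|u(re)-u(r'e)|^2\le C\eta r\int_{|t-r|\le C\eta r}|\nabla u(te)|^2dt ,
\]
and both sides vanish for $r>2R$. For $r\le 2R$, the weight $t^{d-1}e^{-bW_1(te)}$ varies by a bounded factor over the interval of integration. Hence $\|u-u\circ\tau\|_{W_1}\le C\eta R\|\nabla u\|_{W_1}$.
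\end{proof}

Suppose now that $S$ is invertible and $d=2n$. A linear change of variables turns $S$ into the standard symplectic matrix on $(\R^2)^n$. Using the Euclidean structure of the new variables in the definition of $\cE$ changes $V(\epsilon)$ by a factor that is bounded above and below uniformly in $\epsilon$. The same is true of the quotient in \eqref{Eq:Var}. We will always estimate these quantities in such variables. Let $I_i=|x_i|^2/2$ and $\theta_i$ be the action and the angle in the $i$-th plane, and set
\[
Q_\omega=\omega_1I_1+\dots+\omega_nI_n .
\]

\section{The averaging problem near a minimum}\label{S:Lower}

In this section we prove Theorem \ref{T:Lower}. Take $x_0=0$ and $U(0)=0$. Until the last paragraph of the section $S$ is invertible, so $n\ge2$. By Williamson's theorem we may assume that the quadratic part of $U$ is $Q_\omega$, with all $\omega_i>0$. Fix $R\ge1$ with $\{Q_\omega\le4\}\subset B_{R/2}$, and put $U_r(y)=r^{-2}U(ry)$.

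We first show that an approximate polynomial normal form gives a lower bound, however degenerate the normal form is.

\begin{proposition}\label{P:Test}
There are $c_0,c>0$ with the following property. Let $0<r\le c_0$, $m\ge2$ and $|\nu-\omega|\le c_0$. Let $\Phi:B_R\to\R^d$ be a smooth symplectic map with $\Phi(0)=0$ and $|D\Phi-\mathrm{Id}|\le1/2$. Let $P$ be a polynomial of degree at most $m$ with $\{P,Q_\nu\}=0$. Suppose that $W=U_r\circ\Phi$ satisfies
\[
|\nabla(W-Q_\nu)(y)|\le c_0m^{-2}|y|,\qquad|\nabla(W-P)(y)|\le\delta\qquad(y\in B_R).
\]
Then $V(\epsilon)\ge c\,r^2m^{-4}$ for all $\epsilon\ge r^2\delta$.
\end{proposition}

\begin{proof}
Write $Q=Q_\nu$. Let $\widetilde P$ be the average of $P$ over the level sets of $Q$, with respect to the disintegration of Lebesgue measure. A homogeneous polynomial of degree $l$ has average zero if $l$ is odd, and a multiple of $Q^{l/2}$ if $l$ is even. So $\widetilde P$ is a polynomial in $Q$. Define
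\begin{equation}\label{Eq:G}
G=P-\widetilde P\quad\text{if }P\ne\widetilde P,\qquad\qquad G=\nu_1I_1-\nu_2I_2\quad\text{if }P=\widetilde P .
\end{equation}
In both cases $G$ is a nonzero polynomial of degree at most $m$, its averages over the level sets of $Q$ vanish, and $\{G,P\}=\{G,Q\}=0$. The size of $G$ will play no role, because these identities are exact.

Set $w=(1-Q)_+G$, so that $\{w,P\}=0$. We use Lemma \ref{L:Compare} with $b=0$ and write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Then $\osc_Q(w)=\|w\|_2$. The $L^2$ Markov inequality \cite{Di} states that $\|\nabla p\|_{L^2(B_1)}\le C(d)(\deg p)^2\|p\|_{L^2(B_1)}$ for every polynomial $p$. After a linear change of variables it gives
\begin{equation}\label{Eq:Markov}
\|\nabla w\|_2\le Cm^2\|w\|_2 .
\end{equation}
Multiply $W-Q$ by a fixed cutoff, equal to one on $B_{R/2}$ and supported in $B_R$, and add $Q$. This defines a function $W_0$ on $\R^d$. For small $c_0$ we have $\{Q\le1\}\subset\{W_0\le2\}\subset B_{R/2}$, and Lemma \ref{L:Compare} applies with $W_1=Q$ and $\eta=Cc_0m^{-2}$. Together with \eqref{Eq:Markov}, it gives $\|w\|_2\le C\osc_{W_0}(w)+Cc_0\|w\|_2$. Hence $\osc_{W_0}(w)\ge c\|w\|_2$ if $c_0$ is small.

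Define $u$ by $u(r\Phi(y))=w(y)$, and extend it by zero. The level sets of $W_0$ are connected, so $\widehat u(r\Phi(y))$ is a function of $W_0(y)$ on $\{W_0\le2\}$. Therefore
\[
\|u-\widehat u\|^2\ge c\,r^d\|w\|_2^2,\qquad\cE(u)\le Cr^{d-2}\|\nabla w\|_2^2 .
\]
Next, $\{u,U\}(r\Phi(y))=\{w,W\}(y)=\{w,W-P\}(y)$. The function $\{u,U\}$ has $\pi$-mean zero and is supported in a ball of radius $Cr$. The Poincar\'e inequality on that ball gives
\[
\|\{u,U\}\|_{-1}^2\le Cr^2\|\{u,U\}\|^2\le Cr^{d+2}\delta^2\|\nabla w\|_2^2 .
\]
For $\epsilon\ge r^2\delta$ we conclude that $\cE_\epsilon(u)\le Cr^{d-2}m^4\|w\|_2^2$, and the claim follows.
\end{proof}

We use the Birkhoff--Gustavson theorem \cite{Gu,Mo} in the following form, which holds for every $\omega$. Let $H=Q_\omega+O(|x|^3)$ be a formal power series. Then there is a formal symplectic map $\Psi(x)=x+O(|x|^2)$ with $\{H\circ\Psi,Q_\omega\}=0$. For each $m$, an analytic symplectic germ of this form achieves the same up to terms of degree greater than $m$.

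\begin{proof}[Proof of Theorem \ref{T:Lower}(1)]
Apply the normal form to the Taylor polynomial of $U$ of degree $m=\lfloor k\rfloor$. We obtain an analytic $\Psi$ and a polynomial $P$ of degree at most $m$, commuting with $Q_\omega$, such that
\[
|\nabla(U\circ\Psi-P)(x)|\le C|x|^{k-1},\qquad\nabla(U\circ\Psi-Q_\omega)(x)=o(|x|).
\]
For small $r$, Proposition \ref{P:Test} applies with $\nu=\omega$, the map $\Psi(ry)/r$, the polynomial $P(ry)/r^2$, and $\delta=Cr^{k-2}$. Take $r=(\epsilon/C)^{1/k}$ and use $\cR\ge2V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Lower}(2)]
Let $P=U\circ\Psi$ be the formal normal form. Define a formal series $G$ by \eqref{Eq:G}, with $\nu=\omega$ and with the average taken term by term. By Borel's lemma there is a smooth function $F$ with Taylor series $G\circ\Psi^{-1}$. Then $\{F,U\}$ vanishes to infinite order at $0$. The lowest homogeneous term $F_l$ of $F$ is that of $G$. It is nonzero and has zero averages over the level sets of $Q_\omega$.

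Choose Morse coordinates $y$ in which $U=|y|^2$, and write $dx=j(y)dy$. Near $0$,
\[
\widehat F=\int_{|e|=1}(Fj)(|y|e)\,de\Big/\int_{|e|=1}j(|y|e)\,de .
\]
This is a smooth even function of $|y|$, hence a smooth function of $y$, and it is $O(|y|^{l+1})$. Let $\chi\ge0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a small fixed $r_0$, set $f=\chi(U/r_0^2)(F-\widehat F)$ near $0$ and $f=0$ elsewhere. Then $f\in C_c^\infty$, $\widehat f=0$ and $f=F_l+O(|x|^{l+1})$. Also, $\{f,U\}$ vanishes to infinite order at $0$.

Put $u=\chi(U/r^2)f$. For each $p$ and all small $r$,
\[
\int fu\,d\pi\ge c\,r^{2l+d},\qquad\cE_\epsilon(u)\le C_p\,r^{2l+d-2}\big(1+\epsilon^{-2}r^{2p}\big).
\]
With $r=\epsilon^{1/p}$, formula \eqref{Eq:Var} gives $\sigma_f^2(\epsilon)\ge c_p\,\epsilon^{(2l+d+2)/p}$. Since $p$ is arbitrary, the claim follows.
\end{proof}

For part (3) the degree $m$ must grow as $\epsilon\downarrow0$. We avoid small divisors by averaging over a nearby periodic flow. The next lemma is a crude version of the estimate of \cite{Ne}; see also \cite{Po}. Let $|\cdot|_\varrho$ be the supremum norm on the complex ball of radius $\varrho$. Call a holomorphic function admissible if it is real at real points and is $O(|y|^2)$ at the origin.

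\begin{lemma}\label{L:Average}
Suppose that the flow of $Q=Q_\nu$ has period $\tau$. Let $h$ be admissible with $|h|_{4R}\le\eta$, and let $m\geq1$ be an integer with $m^2\tau\eta\le c(R,d)$. Then there is a real analytic symplectic map $\Phi$, holomorphic from the complex ball of radius $3R$ into that of radius $4R$, such that
\[
(Q+h)\circ\Phi=Q+g+h_*,\qquad\{g,Q\}=0,\qquad|g|_{3R}\le2\eta,\qquad|h_*|_{3R}\le2^{-m}\eta .
\]
Here $g$ and $h_*$ are admissible, $\Phi(0)=0$, and $|D\Phi-\mathrm{Id}|\le1/2$ on $B_R$.
\end{lemma}

\begin{proof}
We perform $m$ steps, each of which reduces the radius by $R/m$. Suppose that after $i$ steps we have $Q+g_i+h_i$ on the ball of radius $\varrho$, where
\[
\{g_i,Q\}=0,\qquad|h_i|_\varrho\le2^{-i}\eta,\qquad|g_i|_\varrho\le(2-2^{1-i})\eta .
\]
The flow $\vartheta_t$ of $Q$ preserves complex balls. Let $[h_i]$ be the average of $h_i$ along it, and put
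\[
w=\frac1\tau\int_0^\tau t\,(h_i-[h_i])\circ\vartheta_t\,dt .
\]
Then $\{w,Q\}=h_i-[h_i]$ and $|w|_\varrho\le2^{-i}\tau\eta$. By Cauchy's estimate, the flow $\psi_t$ of $w$, $0\le t\le1$, moves points of the ball of radius $\varrho-R/m$ by at most $C2^{-i}m\tau\eta\le R/(2m)$.

Set $h^t=th_i+(1-t)[h_i]$. Differentiating $(Q+g_i+h^t)\circ\psi_t$ in $t$ gives
\[
(Q+g_i+h_i)\circ\psi_1=Q+(g_i+[h_i])+\int_0^1\{g_i+h^t,w\}\circ\psi_t\,dt .
\]
Take $g_{i+1}=g_i+[h_i]$ and let $h_{i+1}$ be the integral. Cauchy's estimate bounds it by $Cm^2\eta\cdot2^{-i}\tau\eta\le2^{-i-1}\eta$. All of these functions are admissible. The composition $\Phi$ of the $m$ time-one maps satisfies $|\Phi-\mathrm{id}|_{3R}\le Cm\tau\eta$, and one more Cauchy estimate bounds $D\Phi-\mathrm{Id}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Lower}(3)]
Let $\Lambda$ be a large integer, independent of $\epsilon$, and set
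\[
m=\lceil\log_2(1/\epsilon)\rceil,\qquad L=\Lambda m^2,\qquad r=\min\{L^{-n},\ \Lambda^{-1}m^{1-s}\}.
\]
The constants $C$ in this proof do not depend on $\Lambda$. By Dirichlet's theorem there are integers $1\le q\le L^{n-1}$ and $p_1=q,p_2,\dots,p_n$ with $|q\omega_i/\omega_1-p_i|\le1/L$. Put $\nu=\omega_1p/q$. The flow of $Q_\nu$ has period $\tau=2\pi q/\omega_1$, and
\[
\tau(|\nu-\omega|+r)\le C/L .
\]

Let $H$ be the Taylor polynomial of $U_r$ of degree $m$. For $3\le l\le m$, its homogeneous part $H_l$ satisfies
\[
|H_l|_{4R}\le C^l\,l!^{s-1}r^{l-2}\le Cr(Cm^{s-1}r)^{l-3}\le Cr2^{-l},
\]
provided that $\Lambda$ is large. The same computation for the Taylor remainder gives $|D^2(U_r-H)|\le Cr2^{-m}$ on $B_{4R}$. Thus $H=Q_\nu+h$, where $h$ is admissible and
\[
|h|_{4R}\le\eta:=C(|\nu-\omega|+r),\qquad m^2\eta+m^2\tau\eta\le C/\Lambda .
\]

Apply Lemma \ref{L:Average}, and let $P$ be the Taylor polynomial of $Q_\nu+g$ of degree $m$. It commutes with $Q_\nu$ because $Q_\nu$ is quadratic. Each homogeneous part of $g$ is bounded by $2\eta$ on the complex ball of radius $3R$, so $|Q_\nu+g-P|_{3R/2}\le2^{1-m}\eta$. It follows that $W=U_r\circ\Phi$ satisfies, on $B_R$,
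\[
|\nabla(W-Q_\nu)(y)|\le C\eta|y|,\qquad|\nabla(W-P)|\le C\eta2^{-m}\le\epsilon .
\]
For large $\Lambda$, Proposition \ref{P:Test} yields $V(\epsilon)\ge c\,r^2m^{-4}\ge c\,m^{-4-2\max\{d,\,s-1\}}$.
\end{proof}

It remains to treat a singular $S$. Choose $e\ne0$ with $Se=0$ and put $F(x)=e\cdot x$ near $0$, so that $\{F,U\}=0$. Let $u=\chi(U/r_0^2)F$ near $0$ and $u=0$ elsewhere. Then $\{u,U\}=0$, while $f=u-\widehat u\neq0$. By \eqref{Eq:Var}, $\sigma_f^2(\epsilon)\ge2\|f\|^4/\cE(u)$ for every $\epsilon$, and $\sigma^2_{f,\Gamma}=0$. If $U$ is smooth near $0$, then $f$ is smooth, as in the proof of part (2). This completes the proof of Theorem \ref{T:Lower}.

\section{Limiting behavior of the asymptotic variance for a class of convex potentials}\label{S:Upper}

In this section we prove Theorem \ref{T:Upper}. We use the notation of Lemma \ref{L:Compare} with $b=1/\beta$. Fix an auxiliary Gevrey index $s_0>1$. Constants in pointwise bounds on derivatives depend only on $d$ and $s_0$. The other constants may also depend on $\beta$ and $S$.

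We need two elementary facts. First, suppose that $|D^lf|\le Ka_1^l\,l!^{s_0}$ and $|D^lg|\le a_2^l\,l!^{s_0}$ for all $l\ge1$, with $a_1\ge1$. Then
\begin{equation}\label{Eq:Comp}
|D^l(f\circ g)|\le K(2a_1a_2)^l\,l!^{s_0}\qquad(l\ge1).
\end{equation}
This follows from Fa\`a di Bruno's formula, because $p!\,l_1!\cdots l_p!\le l!$ whenever $l$ is the sum of the positive integers $l_1,\dots,l_p$. Second, suppose that $W$ has its minimum at $0$ and $\frac12\le D^2W\le2$. Then
\begin{equation}\label{Eq:Tail}
\|u\|_W+\big\||x|u\big\|_W\le C\|\nabla u\|_W\qquad\text{whenever }\int ue^{-W/\beta}dx=0 .
\end{equation}
To see this, combine the Poincar\'e inequality with an integration by parts in $\int u^2\,x\cdot\nabla W\,e^{-W/\beta}dx$.

\subsection{A symplectic shear}
The first integrals of a nonresonant harmonic oscillator are the functions of the actions. The following map gives a large gradient to every such function that is far from the functions of the energy.

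\begin{lemma}\label{L:Shear}
Let $q,N\geq1$ be integers, and let $\omega\in[\frac12,2]^n$ satisfy $\omega_1=1$ and $q\omega\in\mathbb Z^n$. Put $Q=Q_\omega$. There is a symplectic diffeomorphism $\phi$ of $\R^d$, independent of $\beta$, which is the identity near $0$ and outside $B_{3N}$, such that $Q\circ\phi=Q$ and
\begin{equation}\label{Eq:ShearD}
|D^l\phi|\le N(CN)^l\,l!^{s_0}\qquad(l\ge1).
\end{equation}
Moreover, every $F\in C_c^\infty(\R^d)$ that depends only on the actions satisfies
\begin{equation}\label{Eq:ShearP}
\osc_Q(F)\le\frac{Cq}{N}\,\|\nabla(F\circ\phi)\|_Q .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} For $2\le i\le n$ let $\alpha_i=q\theta_i-q\omega_i\theta_1$. These angles are conserved by the flow of $Q$. They are independent and uniformly distributed when $\theta$ is uniformly distributed. Put
\[
\Theta=\sum_{i=2}^n\cos\alpha_i,\qquad\mu=\Big(\sum_{i=1}^nI_i^{-1}\Big)^{-1},\qquad\zeta=2-\frac{Q}{N^2}.
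\]
Note that $\mu\le\min_iI_i\le n\mu$. On the open set $\Omega$ where $\Theta$, $\zeta$ and all the $I_i$ are positive, define
\[
\gamma=q^{-1}\zeta\sqrt\mu\,\Theta ,
\]
and set $\gamma=0$ elsewhere. Then $\gamma$ is continuous, $\Omega\subset B_{3N}$, $\gamma\le CN$, and $\{\gamma,Q\}=0$ on $\Omega$.

Let $\psi_t$ be the Hamiltonian flow of $\gamma^2/2$ on $\Omega$. It preserves $\gamma$ and $Q$. It is complete, because the positive level sets of $\gamma$ are compact subsets of $\Omega$. Fix a function $\mathsf t:\R\to[-1,1]$ with $|\mathsf t^{(l)}|\le C^l\,l!^{s_0}$, such that $\mathsf t(z)=0$ for $z\le1$ and $\mathsf t(z)=\sin z$ for $z\ge2$. Define
\[
\phi(x)=\psi_{\mathsf t(N\gamma(x))}(x)\quad\text{on }\Omega,\qquad\phi(x)=x\quad\text{elsewhere}.
\]
This is the time-one map of the smooth Hamiltonian $\int_0^\gamma z\,\mathsf t(Nz)\,dz$, which has compact support in $\Omega$. Hence $\phi$ is symplectic and preserves $Q$.

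\emph{Derivatives.} Let $x\in\Omega$, and consider the complex ball of radius $c\sqrt{\mu(x)}/q$ about $x$. On this ball each $I_i$ changes by a small relative amount and each $\theta_i$ changes by $O(1/q)$. So the formula for $\gamma$ extends holomorphically to the ball and is bounded there by $C\sqrt{\mu(x)}/q$. By Cauchy's estimate, and since $\gamma(x)\le C\sqrt{\mu(x)}/q$, we get
\[
|\nabla\gamma|\le C,\qquad|\gamma|\le C\gamma(x)\qquad\text{on the complex ball of radius }c\gamma(x)\text{ about }x .
\]
These bounds hold with the same value $\gamma(x)$ at every point of the orbit of $x$. By Gronwall's lemma, the map
\[
H(t,z)=\gamma(x)^{-1}\big(\psi_t(x+\gamma(x)z)-x\big)
\]
is holomorphic and bounded by $C$ on a fixed complex neighborhood of $[-1,1]\times\{0\}$. In particular $|D\psi_t|\le C$ for $|t|\le1$.

If $N\gamma(x)<1$, then $\phi$ is the identity near $x$. If $N\gamma(x)\ge1$, write
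\[
\phi(x+\xi/N)=x+\gamma(x)\,H\Big(\mathsf t\big(N\gamma(x+\xi/N)\big),\frac{\xi}{N\gamma(x)}\Big).
\]
For $l\geq1$, the $l$-th derivative of $\xi\mapsto N\gamma(x+\xi/N)$ at $0$ is bounded by $C^l\,l!\,(N\gamma(x))^{1-l}\le C^l\,l!$. Two applications of \eqref{Eq:Comp} give $|D^l\phi(x)|\le\gamma(x)(CN)^l\,l!^{s_0}$. This proves \eqref{Eq:ShearD}.

\emph{The Poincar\'e inequality.} The function $|\nabla F|$ depends only on the actions. The map $\phi$ is the identity on $\{\Theta<0\}$, which is half of each torus $\{I=\mathrm{const}\}$. Hence
\begin{equation}\label{Eq:Half}
\|\nabla F\|_Q^2\le2\|\nabla(F\circ\phi)\|_Q^2 .
\end{equation}
Let $x\in\Omega$, $y=\phi(x)$ and $t=\mathsf t(N\gamma(x))$. Since $\gamma(y)=\gamma(x)$, the chain rule gives
\[
\nabla(F\circ\phi)(x)=D\psi_t(x)^T\nabla F(y)+N\big(\mathsf t'(N\gamma)\,\gamma\,\{F,\gamma\}\big)(y)\,\nabla\gamma(x).
\]
Also $|\nabla\gamma(y)|\le C|\nabla\gamma(x)|$, because $\gamma=\gamma\circ\psi_{-t}$. The map $\phi$ preserves $e^{-Q/\beta}dx$. Using \eqref{Eq:Half}, we obtain
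\begin{equation}\label{Eq:Gain}
N^2\int_\Omega\mathsf t'(N\gamma)^2\gamma^2\{F,\gamma\}^2|\nabla\gamma|^2e^{-Q/\beta}dx\le C\|\nabla(F\circ\phi)\|_Q^2 .
\end{equation}

Put $F_i=\partial_{I_i}F-\omega_i\partial_{I_1}F$ for $2\le i\le n$. These are the derivatives of $F$ along a basis of the directions tangent to the simplices $\{I\geq0:\omega\cdot I=z\}$. On $\Omega$ we have
\[
|\{F,\gamma\}|=\zeta\sqrt\mu\,\Big|\sum_{i=2}^nF_i\sin\alpha_i\Big|,\qquad
\partial_{\theta_1}\gamma=\zeta\sqrt\mu\sum_{i=2}^n\omega_i\sin\alpha_i,\qquad
\partial_{\theta_i}\gamma=-\zeta\sqrt\mu\sin\alpha_i\quad(i\ge2).
\]
Restrict the integral in \eqref{Eq:Gain} to $Q\le N^2$ and $\alpha\in O=[\pi/6,\pi/3]^{n-1}$. There $\zeta\ge1$, $\Theta\ge\frac12$ and $\gamma\ge\sqrt\mu/(2q)$. If $I_i$ is the smallest action, we also have $|\nabla\gamma|\ge|\partial_{\theta_i}\gamma|/\sqrt{2I_i}\ge c$.

Write $N\gamma=\lambda\Theta$, where $\lambda=N\zeta\sqrt\mu/q$ depends only on the actions. On $O$ the gradient of $\Theta$ does not vanish and the functions $\sin\alpha_i$ are linearly independent. By the Riemann--Lebesgue lemma there is $\lambda_0=\lambda_0(n)\ge4$ such that
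\[
\int_O\cos^2(\lambda\Theta)\Big(\sum_i\xi_i\sin\alpha_i\Big)^2d\alpha\ge c|\xi|^2\qquad(\lambda\ge\lambda_0,\ \xi\in\R^{n-1}).
\]
So on a torus with $Q\leq N^2$ and $\lambda\ge\lambda_0$, the angular average of $\mathsf t'(N\gamma)^2\gamma^2\{F,\gamma\}^2|\nabla\gamma|^2$ is at least $cq^{-2}\mu^2\sum F_i^2$. On a torus with $Q\le N^2$ and $\lambda<\lambda_0$ we have $\mu\le Cq^2N^{-2}$. Since $|\nabla F|^2=\sum2I_i(\partial_{I_i}F)^2$, this gives $\mu^2\sum F_i^2\le Cq^2N^{-2}|\nabla F|^2$ there. Combining the two cases with \eqref{Eq:Half} and \eqref{Eq:Gain},
\begin{equation}\label{Eq:Weighted}
\int_{Q\le N^2}\mu^2\sum_iF_i^2\,e^{-Q/\beta}dx\le Cq^2N^{-2}\|\nabla(F\circ\phi)\|_Q^2 .
\end{equation}

We now use the following inequality of Boas and Straube \cite{BS}. On a bounded Lipschitz domain $\Sigma$, the $L^2$ distance of a function $g$ from its mean is at most $C\|\mathrm{dist}(\cdot,\partial\Sigma)\nabla g\|_{L^2(\Sigma)}$. The constant is unchanged by dilations. It is therefore uniform over our simplices, and on them the distance to the boundary is at most $C\mu$. Recall that $dx=dI\,d\theta$. If $h(z)$ is the mean of $F$ on the simplex $\{\omega\cdot I=z\}$, it follows that $\int_{Q\le N^2}|F-h(Q)|^2e^{-Q/\beta}dx$ is at most a constant times the left side of \eqref{Eq:Weighted}.

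For $z>N^2$ take $h(z)=\bar F$, the common mean of $F$ and $F\circ\phi$ for the weight $e^{-Q/\beta}$. By \eqref{Eq:Tail},
\[
\int_{Q>N^2}|F-\bar F|^2e^{-Q/\beta}dx=\int_{Q>N^2}|F\circ\phi-\bar F|^2e^{-Q/\beta}dx\le CN^{-2}\|\nabla(F\circ\phi)\|_Q^2 .
\]
This proves \eqref{Eq:ShearP}.
\end{proof}

\subsection{The iteration}
Start with $\omega^0=(1,\dots,1)$, $q_0=1$, $\Phi_0=\mathrm{id}$ and a large integer $A_0=A_0(d,s_0)$. At stage $j$ we are free to choose integers
\begin{equation}\label{Eq:Free}
N_j\ge A_j,\qquad M_j\ge(A_jN_j)^4 .
\end{equation}
Let $\phi_j$ be the map of Lemma \ref{L:Shear} for $(\omega^j,q_j,N_j)$. With $L_j=N_j^{12}$, define
\begin{gather*}
\Phi_{j+1}=\phi_j\circ\Phi_j,\qquad\omega^{j+1}=\omega^j+M_j^{-1}\xi^j,\qquad\xi^j=(0,L_j^{-1},\dots,L_j^{1-n}),\\
q_{j+1}=q_jM_jL_j^{n-1},\qquad A_{j+1}=q_{j+1}N_j^{22}=q_jM_jN_j^{6d+10}.
\end{gather*}
Then $q_j\omega^j\in\mathbb Z^n$, $q_j\le A_j$ and $\omega^j\in[1,2]^n$. The maps $\phi_0,\dots,\phi_j$ are the identity near $0$ and outside $B_{3N_j}$. By \eqref{Eq:Comp}, \eqref{Eq:ShearD} and induction, $|D^l\Phi_j|\le A_j^l\,l!^{s_0}$ for $l\geq1$.

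Set $U_j=Q_{\omega^j}\circ\Phi_j$. Since $\phi_j$ preserves $Q_{\omega^j}$,
\[
U_j=Q_{\omega^j}\circ\Phi_{j+1},\qquad U_{j+1}-U_j=M_j^{-1}\,Q_{\xi^j}\circ\phi_j\circ\Phi_j .
\]
On $B_{3N_j}$, Leibniz's rule gives $|D^l(Q_{\xi^j}\circ\phi_j)|\le N_j^2(CN_j)^l\,l!^{s_0}$ for $l\geq1$. Outside this ball $U_{j+1}-U_j=M_j^{-1}Q_{\xi^j}$. Therefore, on all of $\R^d$ and with a constant $C_1=C_1(d,s_0)$,
\begin{equation}\label{Eq:Incr}
|D^l(U_{j+1}-U_j)|\le M_j^{-1}N_j^2(C_1A_jN_j)^l\,l!^{s_0}\qquad(l\ge2).
\end{equation}
We also have $0\le U_{j+1}-U_j\le U_j/M_j$. By \eqref{Eq:Free}, the $U_j$ converge locally in $C^2$ to a potential $U$, and
\begin{equation}\label{Eq:Close}
|D^2(U-U_j)|\le CA_j^{-2},\qquad|U-U_j|\le CM_j^{-1}|x|^2 .
\end{equation}
As $A_0$ is large, the Hessians of $U$ and of all the $U_j$ lie between $\frac12$ and $2$. All these functions attain their minimum value $0$ at the origin.

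\begin{proposition}\label{P:Main}
For every choice of parameters satisfying \eqref{Eq:Free} and every $j$,
\[
\cR(\epsilon)\le CA_j^4N_j^{-2}\qquad\text{for all }\epsilon\le1/A_{j+1}.
\]
\end{proposition}

\begin{proof}
By Lemmas \ref{L:Var} and \ref{L:Reverse}, it suffices to bound $V(\epsilon)$ at $\epsilon=1/A_{j+1}$. We drop the index $j$ from $A,N,M,L,q,\xi,\phi$. We write $Q=Q_{\omega^j}$, $Q'=Q_{\omega^{j+1}}$ and $q'=q_{j+1}$, so that $\epsilon q'=N^{-22}$. Let $u$ have mean zero and $\cE_\epsilon(u)\le1$. We must show that $\|u-\widehat u\|\le CA^2/N$.

\emph{Step 1: localization.} Put $u_0=\chi(U/N^2)u$, with $\chi$ as in Section \ref{S:Lower}. This function is supported in $B_{3N}$, and $\{u_0,U\}=\chi(U/N^2)\{u,U\}$. Using \eqref{Eq:Tail}, we find that
\begin{equation}\label{Eq:Loc}
\|u-u_0\|\le\frac CN,\qquad\|u_0\|_{H^1(\pi)}\le C,\qquad\Big|\int\{u_0,U\}g\,d\pi\Big|\le C\epsilon\|g\|_{H^1(\pi)}\quad\text{for all }g.
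\end{equation}
On $B_{4N}$, \eqref{Eq:Close} gives $|U-U_j|\le C$ and $|\nabla(U-U_j)|\le CN$.

Set $w=u_0\circ\Phi_{j+1}^{-1}$, so that $w\circ\phi=u_0\circ\Phi_j^{-1}$. Both $\Phi_j$ and $\Phi_{j+1}$ carry $e^{-U_j/\beta}dx$ to $e^{-Q/\beta}dx$. A symplectic matrix has the same norm as its inverse. Since $|D\Phi_j|\le A$ and $|D\phi|\le CN^2$, we get
\begin{equation}\label{Eq:w}
\|w\|_Q\le C,\qquad\|\nabla(w\circ\phi)\|_Q\le CA,\qquad\|\nabla w\|_Q\le CAN^2 .
\end{equation}

\emph{Step 2: $w$ is nearly a function of the actions.} Expand $w=\sum_{p\in\mathbb Z^n}w_p$ in a Fourier series in the angles. Rotations of the angles are isometries that preserve $Q$. So the terms are orthogonal for both $\|\cdot\|_Q$ and $\|\nabla\cdot\|_Q$, and they are supported in $B_{3N}$. Write $w=w_0+w_{\rm lo}+w_{\rm hi}$, where $w_{\rm lo}$ collects the modes with $0<|p|_\infty<L$ and $w_{\rm hi}$ those with $|p|_\infty\geq L$. Since $|\nabla_\theta w|\le3N|\nabla w|$,
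\[
\|w_{\rm hi}\|_Q\le3NL^{-1}\|\nabla w\|_Q\le CAN^{-9}.
\]

Let $0<|p|_\infty<L$. We claim that $p\cdot\omega^{j+1}\ne0$. If $p\cdot\omega^j\ne0$, then $|p\cdot\omega^j|\ge1/q>|p\cdot\xi|/M$. If $p\cdot\omega^j=0$, then $(p_2,\dots,p_n)\ne0$. Its last nonzero entry is not divisible by $L$, so $p\cdot\xi\ne0$. This proves the claim, and it follows that $|p\cdot\omega^{j+1}|\ge1/q'$. Dividing mode by mode, we find a real function $v$, supported in $B_{3N}$, with
\[
\{v,Q'\}=w_{\rm lo},\qquad\|v\|_Q\le Cq',\qquad\|\nabla v\|_Q\le Cq'AN^2 .
\]
The flow of $Q'$ preserves $e^{-Q/\beta}dx$. Integrating by parts and changing variables,
\[
\|w_{\rm lo}\|_Q^2=-\int\{w,Q'\}\,v\,e^{-Q/\beta}dx=-\int\{u_0,U_{j+1}\}\,(v\circ\Phi_{j+1})\,e^{-U_j/\beta}dx .
\]
In the last bracket write $U_{j+1}=U+(U_{j+1}-U)$. For the first term use \eqref{Eq:Loc} with $g=(v\circ\Phi_{j+1})e^{(U-U_j)/\beta}$, whose $H^1(\pi)$ norm is at most $Cq'A^2N^4$. For the second use $|\nabla(U_{j+1}-U)|\le CN\epsilon^2$ on $B_{3N}$, which follows from \eqref{Eq:Close}. This gives
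\[
\|w_{\rm lo}\|_Q^2\le C\epsilon q'A^2N^4+C\epsilon^2q'N\le CA^2N^{-18}.
\]
Altogether,
\begin{equation}\label{Eq:Near}
\|w-w_0\|_Q\le CAN^{-9}.
\end{equation}

\emph{Step 3: smoothing.} We cannot yet use \eqref{Eq:ShearP}, because \eqref{Eq:w} controls $\nabla(w\circ\phi)$ and not $\nabla(w_0\circ\phi)$. Let $\mathcal M$ be convolution with a smooth radial mollifier at scale $N^{-7}$. On $B_{4N}$, the weight $e^{-Q/\beta}$ varies by a bounded factor over that distance, so the usual estimates for mollifiers hold in $\|\cdot\|_Q$. The function $F=\mathcal Mw_0$ is in $C_c^\infty$ and depends only on the actions.

Let $\mathcal B=(D\phi\circ\phi^{-1})^T$, so that $\|\nabla(g\circ\phi)\|_Q=\|\mathcal B\nabla g\|_Q$ for every $g$. By \eqref{Eq:ShearD}, $\mathcal B$ is bounded by $CN^2$ and has Lipschitz constant at most $CN^5$. We have
\[
\mathcal B\nabla F=\mathcal M(\mathcal B\nabla w)+(\mathcal B\mathcal M-\mathcal M\mathcal B)\nabla w+\mathcal B\nabla\mathcal M(w_0-w).
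\]
By \eqref{Eq:w} and \eqref{Eq:Near},
\[
\|\nabla(F\circ\phi)\|_Q\le CA+CN^5N^{-7}\cdot AN^2+CN^2N^7\cdot AN^{-9}\le CA .
\]
Also $\|w-F\|_Q\le CN^{-7}\|\nabla w\|_Q+C\|w-w_0\|_Q\le CA/N$. Now \eqref{Eq:ShearP} and $q\le A$ give
\[
\osc_{U_j}(u_0)=\osc_Q(w)\le CA^2/N .
\]

\emph{Step 4: conclusion.} By \eqref{Eq:Close}, Lemma \ref{L:Compare} applies to $u_0$ with $W_0=U_j$, $W_1=U$, $\eta=C/M$ and $R=3N$. It gives $\osc_U(u_0)\le CA^2/N$. Together with the first bound in \eqref{Eq:Loc}, this shows that $\|u-\widehat u\|\le CA^2/N$.
\end{proof}

\subsection{Proof of Theorem \ref{T:Upper}}
For each $\beta$ and all large $j$, Proposition \ref{P:Main} gives
\begin{equation}\label{Eq:Final}
\cR(\epsilon)\le A_j^5N_j^{-2}\qquad\text{for }\epsilon\le\epsilon_j:=1/A_{j+1}.
\end{equation}
It remains to choose the parameters. In each case below the right side tends to zero, so $\cR(\epsilon)\to0$.

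(1) Take $s_0=2$ and $M_j=\lceil N_j^{k+3}\rceil$. Then \eqref{Eq:Free} holds as soon as $N_j\ge A_j^4$. By \eqref{Eq:Incr} and interpolation,
\[
\|D^2(U_{j+1}-U_j)\|_{C^{k-2}}\le C_kM_j^{-1}N_j^2(A_jN_j)^k\le C_kA_j^k/N_j .
\]
We also have $A_{j+1}\le2A_jN_j^{k+6d+13}$, and $6d+13<10d$ because $d\ge4$. So we may choose $N_j$ large enough that the displayed norm is at most $2^{-j}$ and $A_j^5N_j^{-2}\le\epsilon_j^{2/(k+10d)}$.

(2) Take $s_0=2$, $N_j=A_j^3$ and $M_j=A_j^{k_j}$, where the integers $k_j$ are defined as follows. For each integer $k\geq1$ fix $\epsilon^*(k)>0$ such that $\epsilon^{1/(4k^2)}\le\rho(\epsilon)$ for $\epsilon\le\epsilon^*(k)$. Start with $k_0=18d+31$. The number $\epsilon_j$ depends only on $k_0,\dots,k_j$. Put $k_{j+1}=k_j+1$ if $\epsilon_j\le\epsilon^*(k_j+1)$, and $k_{j+1}=k_j$ otherwise. Since $\epsilon_j\downarrow0$, we have $k_j\to\infty$, and $\epsilon_j\le\epsilon^*(k_{j+1})$ for all large $j$.

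The right side of \eqref{Eq:Incr} is at most $C_lA_j^{6+4l-k_j}$. This is summable in $j$ for every $l$, so $U\in C^\infty$. Moreover $A_{j+1}\le A_j^{k_j+18d+31}\le A_j^{2k_j}$, and hence $A_{j+2}\le A_j^{4k_{j+1}^2}$. For large $j$ and $\epsilon_{j+1}\le\epsilon\le\epsilon_j$, \eqref{Eq:Final} yields
\[
\cR(\epsilon)\le A_j^{-1}\le\epsilon_{j+1}^{1/(4k_{j+1}^2)}\le\epsilon^{1/(4k_{j+1}^2)}\le\rho(\epsilon).
\]
These intervals cover all small $\epsilon$.

(3) Choose $s_0\in(1,s)$ with $a<2(s-s_0)$, and put $\lambda=1/(s-s_0)$. For all $z>0$ and all $l$ we have $z^l\le l!^{1/\lambda}\exp(z^\lambda/\lambda)$. Take
\[
M_j=(A_jN_j)^4\big\lceil\exp\big((C_1A_jN_j)^\lambda/\lambda\big)\big\rceil .
\]
The right side of \eqref{Eq:Incr} is then at most $A_j^{-4}\,l!^s$, so $U$ is Gevrey of order $s$. With the earlier stages fixed, $\log(1/\epsilon_j)=O(N_j^\lambda)$ as $N_j\to\infty$. Since $a\lambda<2$, a large enough $N_j$ gives $A_j^5N_j^{-2}\le(\log(1/\epsilon_j))^{-a}$. This completes the proof. \qed

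\end{document}
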